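\documentclass[onecolumn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Unique Assembly in Noiseless Pooled-DNA Sequencing:\\ A Proof by Exchanging Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the criterion of Najafi et al.\ for recovering $M$ related genomes from untagged, aligned, noiseless reads of equal length. The criterion asks that every SNP be covered in every individual, and that every identical region of two individuals be bridged. The original proof of sufficiency builds and analyzes a greedy assembler. Here, both directions follow from one operation, the exchange of the tails of two genomes. The argument also gives a stronger conclusion: no other population of $M$ genomes fits the reads. For sufficiency we assume that no read of two individuals lies wholly before their first difference or after their last. The original statement leaves the ends of the genome untreated, and we show that for every $M\ge3$ it is false unless some condition is placed on them.
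\end{abstract}

\section{Introduction}

A sequencing machine reports fragments of the DNA molecules in a sample, and a basic question is when these fragments determine the molecules. For a single molecule, the limits imposed by coverage and repeats are studied in \cite{mbt} and \cite{bbt}, where the latter work uses conditions on the bridging of repeats by reads. In pooled-DNA sequencing, the sample holds several nearly identical molecules. The position of a read is then known from a reference genome, and the unknown is the molecule it came from.

Several earlier works concern this setting. In \cite{eriksson}, smallest sets of haplotypes that explain a set of aligned reads are computed through chain decompositions. In \cite{kst}, coverage requirements are found for two haplotypes. For any number of individuals, Najafi, Nashta-ali, Motahari, Khani, Khalaj and Rabiee \cite[Theorem~1]{najafi} characterize unique and correct assembly by a coverage condition and a bridging condition. Theirs is the only earlier proof of this criterion that we know.

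The aim of this paper is to prove the criterion with the same tool in both directions. Two ingredients are taken from \cite{najafi}: the two sides of an unbridged region can be recombined, and a bridging read precedes every read that starts inside its region. Our addition is that recombination also proves sufficiency, because it corrects the first mistake of any competing assembly. The general idea of relating all solutions of a reconstruction problem by local moves is well known from Ukkonen's conjecture on words with the same $q$-grams \cite{ukkonen}, proved by Pevzner \cite{pevzner}. None of these results is assumed below.

Section~\ref{sec:model} fixes the model, including the condition on the ends of the genome. Section~\ref{sec:results} summarizes the result and compares the two proofs. Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:ends} shows why a condition on the ends is needed.

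\section{Basic Definitions and Notations}\label{sec:model}

\subsection{Population Structure}
The reference genome is an interval $[0,G]$ with a known finite set of loci, the Single Nucleotide Polymorphisms (SNPs). A \emph{genome} assigns an allele in $\{A,C,G,T\}$ to each SNP. A \emph{population} is a multiset of $M$ genomes. The true genomes are $x_1,\dots,x_M$.

A SNP is \emph{discriminating} for individuals $i\ne j$ if $x_i$ and $x_j$ differ there. As in \cite[Section~4.2.1]{najafi}, an \emph{identical region} of the pair is the gap $(a,b)$ between two consecutive discriminating SNPs. A read \emph{bridges} this region if it covers both $a$ and $b$.

\subsection{Sequencing Method}
A read $r$ occupies a known interval $[s_r,e_r]\subseteq[0,G]$ of length $L$, and reports without error the alleles of one individual on that interval. The finitely many reads are ordered by starting position, with ties broken once and for all. Since the lengths are equal, an earlier read never ends after a later one. In particular, if $q$ precedes $r$, their \emph{overlap} is the possibly empty interval $[s_r,e_q]$.

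The stretches before the first and after the last discriminating SNP of a pair cannot be bridged. The following condition says that no read of the pair is confined to one of them.
\begin{itemize}
\item End Condition (E): for all $i\ne j$ and every read $r$ of $i$ or $j$, the pair has a discriminating SNP in $[0,e_r]$ and one, possibly the same, in $[s_r,G]$.
\end{itemize}

\subsection{Assembly Problem}
An \emph{assembly} consists of genomes $y_1,\dots,y_M$ and a label in $\{1,\dots,M\}$ on each read, such that every read labelled $i$ agrees with $y_i$. The \emph{true} assembly has genomes $x_1,\dots,x_M$ and labels each read by its source. An assembly is \emph{false} if it is not a renumbering of the true one. As in the Poisson model of \cite{najafi}, the number of reads from each individual is not given.

We say that \emph{assembly is unique and correct} if every assembly has the true population. When this fails, two different populations can produce the same reads, and no procedure is right for both.

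\section{Summary of Results}\label{sec:results}

Theorem~\ref{thm:main} states that coverage and bridging are necessary for unique and correct assembly, and that under (E) they are sufficient. It holds for every $M$ and makes no probabilistic assumption.

The proof of sufficiency in \cite{najafi} is separate from the proof of necessity. It maintains $M$ partial genomes, scores each consistent merge by the number of shared SNPs, and shows by induction that the right merge wins, with two cases according to the source of a bridging read. Our proof needs no assembler, partial genomes, scores or case distinction. It applies the exchange used for necessity once more, to an extremal counterexample. It also excludes every competing population, which the success of one algorithm does not do. Thus ``unique'' has the same meaning in both directions. An efficient assembler, which the proof does not use, is recovered in Corollary~\ref{cor:alg}.

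Condition (E) does not appear in \cite{najafi}, where identical regions are described in two ways.
\begin{itemize}
\item At the start of Section~4 of that paper, any segment on which two genomes coincide must be bridged. Taken literally, this forces the two end stretches to be empty, which implies (E). That form of sufficiency is therefore contained in Theorem~\ref{thm:main}.
\item In its Section~4.2.1, only gaps between discriminating SNPs count. With this reading and no condition on the ends, sufficiency fails for every $M\ge3$, whatever the assembler (Proposition~\ref{prop:ends}). For $M=2$ a correct assembler still exists, as the appendix shows.
\end{itemize}

\section{Assembly Analysis: Noiseless Reads}\label{sec:proof}

\begin{theorem}[Coverage and Bridging Criterion]\label{thm:main}
For untagged, aligned, noiseless reads of equal length, consider the following conditions:
\begin{itemize}
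\item SNP Coverage (SC): each individual has, for each SNP, a read covering it.
\item Bridging (B): for all $i\ne j$, each identical region of $i$ and $j$ is bridged by a read of $i$ or $j$.
\end{itemize}
If assembly is unique and correct, then (SC) and (B) hold. Conversely, under (E), conditions (SC) and (B) imply that there is no false assembly. In particular, assembly is unique and correct.
\end{theorem}

Both directions use the following notion.

\begin{definition}
A \emph{crossover} of an assembly consists of labels $i\ne j$ and reads $q,r$ such that $q$ immediately precedes $r$ among the reads labelled $i$ or $j$, and $y_i,y_j$ agree on the overlap $[s_r,e_q]$.
\end{definition}

To \emph{exchange tails} at a crossover, swap $y_i$ and $y_j$ on $[s_r,G]$, and swap the labels $i$ and $j$ on $r$ and all later reads. The relabelled reads move together with their alleles. An earlier read labelled $i$ or $j$ meets $[s_r,G]$ only within $[s_r,e_q]$, where the swap changes nothing. Hence \emph{the result is an assembly, and it has the same crossover}.

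\begin{proof}[Proof of Necessity]
If no read of individual $i$ covers some SNP, change the allele of $x_i$ there. This gives an assembly whose population has one copy fewer of $x_i$.

Now suppose that (SC) holds, but that no read of $i$ or $j$ bridges their identical region $(a,b)$. Some read of $i$ covers $a$. Another covers $b$, and so starts in $(a,b]$. Among the reads of $i$ and $j$ there are therefore consecutive ones $q,r$ with $s_q\le a<s_r\le b$. Since $q$ does not bridge the region, $e_q<b$. The overlap thus lies in $(a,b)$, and we have a crossover. After exchanging tails, one of the two new genomes differs from $x_i$ at $b$ and the other differs from it at $a$. Again the population has lost a copy of $x_i$.
\end{proof}

\begin{lemma}\label{lem:none}
Under (B) and (E), the true assembly has no crossover.
\end{lemma}

\begin{proof}
Suppose that $i,j,q,r$ form one, so that $[s_r,e_q]$ contains no discriminating SNP of $i$ and $j$. By (E) there is a discriminating SNP in $[0,e_q]$, necessarily to the left of $s_r$, and there is one in $[s_r,G]$. Hence some identical region $(a,b)$ has $a<s_r\le b$. The read of $i$ or $j$ that bridges it precedes $r$, and so ends no later than $q$. Thus $b\in[s_r,e_q]$, a contradiction.
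\end{proof}

\begin{proof}[Proof of Sufficiency: Postponing the First Mistake]
By (SC), correct labels force correct genomes, so every false assembly mislabels a read. Suppose that false assemblies exist, and choose one whose first mislabelled read $r$ comes as late as possible. Say that $r$ comes from $i$ and is labelled $j$. Some earlier read is labelled $i$ or $j$, since otherwise interchanging the names $i$ and $j$ would postpone the first mistake. Let $q$ be the last such read.

The true and the false assembly have the same labels before $r$. So one of them gives $q$ and $r$ the same label, which shows that these reads agree on their overlap. The other gives them the two labels $i$ and $j$, and therefore has a crossover at $q,r$. By Lemma~\ref{lem:none}, this is the false one.

Exchange its tails. The new assembly still has a crossover, so it is still false. But it labels $r$ and all earlier reads correctly, contrary to our choice.
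\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The algorithmic conclusion of \cite{najafi} also follows from Lemma~\ref{lem:none}, with a variant of their greedy rule that needs no scores.

\begin{corollary}\label{cor:alg}
Assume (SC), (B) and (E). Take the reads in order, and put each on the most recently used pile whose last read agrees with it on their overlap, starting a new pile if there is none. The piles are the read sets of the individuals, and they spell out the true genomes. Each read is compared with at most $M$ earlier reads.
\end{corollary}

\begin{proof}
Suppose that the piles are correct when a read $r$ of individual $i$ arrives. If the pile of $j\ne i$ was used more recently than that of $i$, or if $i$ has no pile yet, then its last read immediately precedes $r$ among the reads of $i$ and $j$. By Lemma~\ref{lem:none}, that read disagrees with $r$. So $r$ joins or starts the pile of $i$, and by (SC) the finished piles show every allele.
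\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under coverage and the end condition, the reads are ambiguous exactly when the true assembly admits an exchange of tails, and bridging is the condition that forbids this. Equal read lengths were used only to put the starts and the ends of the reads in the same order. The proof therefore applies to any set of reads with that property. The probability estimates and the analysis of noisy reads in \cite{najafi} are separate results and have not been revisited here.

\section*{Appendix}
\appendix

\section{The Ends of the Genome}\label{app:ends}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ends}
For every $M\ge3$, two different populations of $M$ distinct genomes can produce the same reads while both satisfy (SC) and (B).
\end{proposition}

\begin{proof}
First let $M=3$, $G=10$ and $L=4$, with SNPs at $4$ and $6$. Take two reads on each of $[1,5]$, $[3,7]$ and $[5,9]$, and write $*$ for a SNP that a read does not cover. The same six reads arise in both of the following ways:
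\[
\begin{array}{c|cc}
\text{genome}&\multicolumn{2}{c}{\text{reads}}\\ \hline
AA&AA&{*}A\\
CC&CC&C{*}\\
AC&A{*}&{*}C
\end{array}
\qquad\qquad
\begin{array}{c|cc}
\text{genome}&\multicolumn{2}{c}{\text{reads}}\\ \hline
AA&AA&A{*}\\
CC&CC&{*}C\\
CA&C{*}&{*}A
\end{array}
\]
Both satisfy (SC). In each, only the pair $AA,CC$ has two discriminating SNPs, and the read $AA$ bridges the region between them. So both satisfy (B).

For $M>3$, replace each SNP by a sufficiently large cluster of copies covered by the same reads. Regions within a cluster are bridged because of (SC). Then add to both populations the same $M-3$ new distinct genomes, each with a read covering all SNPs. These reads bridge every identical region that involves a new individual.
\end{proof}

The step of the proof in \cite{najafi} that needs an end condition is its appeal to an earlier bridging read. Condition (B) supplies no such read in an end stretch.

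\paragraph{Two individuals}
For $M=2$, the familiar phasing procedure (see \cite[Section~II]{kst}) succeeds under (SC) and (B) alone. By (SC), the reads show the set of alleles present at each SNP. This identifies the discriminating SNPs and determines both genomes at all other SNPs. By (B), any two consecutive discriminating SNPs lie on a common read, which shows how their alleles are paired.

\paragraph{Probability of the end condition}
In the model of \cite{najafi}, SNPs form a Poisson process of rate $p$, and two given individuals agree at each SNP independently with probability $\eta$. Their discriminating SNPs thus form a Poisson process of rate $p(1-\eta)$. Condition (E) holds whenever every pair has a discriminating SNP in $[0,L]$ and one in $[G-L,G]$. The union bound gives
\[
\mathbb{P}\{\text{(E) fails}\}\le M(M-1)\,e^{-p(1-\eta)L}.
\]
This is at most $2/(Gp(1-\eta))$ times the asymptotic upper bound $\frac12GM^2p(1-\eta)e^{-p(1-\eta)L}$ on the assembly error in \cite[Eq.~(1)]{najafi}. Accounting for (E) therefore leaves that bound unchanged to leading order as $Gp(1-\eta)\to\infty$.

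\begin{thebibliography}{9}

\bibitem{mbt}
A.~Motahari, G.~Bresler and D.~Tse, ``Information theory of DNA shotgun sequencing,'' \emph{IEEE Transactions on Information Theory}, vol.~59, 2013. arXiv:1203.6233.

\bibitem{bbt}
G.~Bresler, M.~Bresler and D.~Tse, ``Optimal assembly for high throughput shotgun sequencing,'' \emph{BMC Bioinformatics}, vol.~14, Suppl.~5, 2013. arXiv:1301.0068.

\bibitem{eriksson}
N.~Eriksson, L.~Pachter, Y.~Mitsuya, S.-Y.~Rhee, C.~Wang, B.~Gharizadeh, M.~Ronaghi, R.~W.~Shafer and N.~Beerenwinkel, ``Viral population estimation using pyrosequencing,'' \emph{PLoS Computational Biology}, vol.~4, no.~5, e1000074, 2008.

\bibitem{kst}
G.~M.~Kamath, E.~\c{S}a\c{s}o\u{g}lu and D.~Tse, ``Optimal haplotype assembly from high-throughput mate-pair reads,'' arXiv:1502.01975, 2015.

\bibitem{najafi}
A.~Najafi, D.~Nashta-ali, S.~A.~Motahari, M.~Khani, B.~H.~Khalaj and H.~R.~Rabiee, ``Fundamental limits of pooled-DNA sequencing,'' arXiv:1604.04735, 2016.

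\bibitem{ukkonen}
E.~Ukkonen, ``Approximate string-matching with $q$-grams and maximal matches,'' \emph{Theoretical Computer Science}, vol.~92, pp.~191--211, 1992.

\bibitem{pevzner}
P.~A.~Pevzner, ``DNA physical mapping and alternating Eulerian cycles in colored graphs,'' \emph{Algorithmica}, vol.~13, pp.~77--105, 1995.

\end{thebibliography}

\end{document}
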